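\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\D{\mathsf{D}}
\def\Dhat{\widehat{\mathsf{D}}}
\def\xhat{\widehat{x}}
\def\Pcal{\mathcal{P}}
\def\Ccal{\mathcal{C}}
\def\Ncal{\mathcal{N}}
\def\ebar{\overline{\varepsilon}}
\def\dist{\operatorname{dist}}

\title{Worst-Case Sample Complexity of Domain Adaptation\\ for Ideal PnP Restoration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Plug-and-play (PnP) restoration for small angle neutron scattering (PR-SANS) iterates a denoiser that has been adapted on a few images from the target domain. Its convergence guarantee contains an error term, the distance between the adapted and ideal denoisers along the iterates, which is expected to shrink as images are added. We study how many images this takes in the worst case. We consider images with a large number $n$ of pixels, Gaussian noise at the level $\sigma$ of the denoiser, a fixed regularization parameter $\tau>0$, and a target prior known to be one of $2^B$ compactly supported candidates. Here $O(B)$ images suffice to learn the denoiser to fixed per-pixel accuracy on noisy inputs. We prove that the worst-case number of images needed to minimize the ideal PnP objective to within $\tau\sigma^2$ is $\Theta\big(B(1+\tau)^{n/2}/\sqrt n\big)$, and that this many images also control the error term of PR-SANS. Asking only for an approximate stationary point does not remove the exponential. For two explicit priors, whose denoisers are interchangeable up to an exponentially small excess mean squared error, every method needs more than $(\tau+\frac1{1+\tau})^{n/2}$ images. These bounds concern the ideal PnP solution, not the distance to the clean image.
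\end{abstract}

\section{Introduction}

Plug-and-play (PnP) methods and regularization by denoising restore an image by combining a data-fidelity term with a learned denoiser~\cite{pnp,red}. In small angle neutron scattering (SANS), every clean training image costs a long exposure, so few are available. Shoushtari et al.~\cite{sans} therefore pre-train a denoiser on natural images, fine-tune it on $100$ pairs of detector images, and insert it into an algorithm called PR-SANS. They prove that PR-SANS approaches stationarity for the objective defined by the ideal minimum mean squared error (MMSE) denoiser, up to the denoiser error along the iterates. They also state that more adaptation images reduce this error, and support the statement with experiments.

Related guarantees under prior mismatch are known for regularization by denoising~\cite{mismatch}, PnP-ADMM~\cite{admm}, PnP posterior sampling~\cite{renaud}, and, most recently, PnP proximal gradient descent~\cite{xu1,xu2}. They take the denoiser error as an input. For log-concave priors and maximum a posteriori (MAP) denoisers, \cite{mismatch} also derives it from a uniform bound on the ratio of the two priors. Experiments suggest that this error is harder to control than the mean squared error (MSE). Xu, Li, and Tang~\cite{xu2} find that few-shot MSE adaptation leaves a large error along the trajectory, and Vert et al.~\cite{vert} find that MAP iterations drift to unrealistic images when the denoiser is learned. To our knowledge, none of these works proves how many images are necessary or sufficient.

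In this paper, we determine the worst-case number of images needed to minimize the ideal objective, up to a factor depending only on the regularization parameter $\tau$. We assume Gaussian noise at the level of the denoiser, large dimension $n$, and that pre-training leaves $2^B$ compactly supported candidate priors. The answer is
\begin{equation}\label{eq:kstar}
K^\star:=\frac{B\,(1+\tau)^{n/2}}{\sqrt n},
\end{equation}
whereas order $B$ images suffice for applying the denoiser once. We show that order $K^\star$ images also make the per-pixel error term of PR-SANS small. Conversely, even for $B=1$, that term can stay bounded away from zero until the number of images exceeds $(\tau+\frac1{1+\tau})^{n/2}$. The lower bounds hold for every training loss, architecture, and restoration algorithm. Thus the guarantee of~\cite{sans} cannot be turned into a few-shot guarantee under its present assumptions.

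Known minimax bounds for scores~\cite{wibisono} and modes~\cite{arias} also deteriorate with dimension, but they concern nonparametric classes. Here two candidates are enough, and the denoiser is easy to learn. Our proofs use the testing arguments of Le Cam and Assouad~\cite{tsybakov}, the Euclidean case of the Li--Yau Harnack inequality~\cite{liyau}, and random codebooks, which Xun and Price~\cite{xun} used for query lower bounds in diffusion sampling. The main new ingredients are a maximal inequality that gives the factor $n^{-1/2}$ in~\eqref{eq:kstar}, and a mixture of spheres that confines all approximate stationary points to a region determined by very rare images.

\section{Problem Formulation}

\textbf{Image restoration.} We observe $y=x+e$, where the image $x\in\R^n$ has prior $p$ and $e$ is noise. Let $\varphi_v$ be the density of $\Ncal(0,vI)$. For a finite measure $\mu$, we write $\mu_v:=\mu*\varphi_v$. The ideal objective of~\cite{sans} is
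\begin{equation}\label{eq:obj}
f_p(x):=\tfrac12\|x-y\|^2-\tau\sigma^2\log p_{\sigma^2}(x),\qquad f_p^*:=\min_x f_p(x).
\end{equation}
Let $\D_p$ be the MMSE denoiser for the prior $p$ and Gaussian noise of variance $\sigma^2$. Tweedie's formula gives $\nabla f_p(x)=x-y+\tau(x-\D_p(x))$; see~\cite{reehorst,sans}.

\medskip\noindent
\textbf{PnP.} With least-squares data fidelity, step size $\gamma$, and an adapted denoiser $\Dhat$, the PR-SANS update can be written as
\begin{equation}\label{eq:iter}
x^{k+1}=x^k-\eta\big(x^k-y+\tau(x^k-\Dhat(x^k))\big),\qquad \eta:=\frac{\gamma}{1+\gamma}.
\end{equation}
Put $\varepsilon_k:=\|\Dhat(x^k)-\D_p(x^k)\|$ and $\ebar_T^2:=T^{-1}\sum_{k=0}^{T-1}\varepsilon_k^2$. For $0<\gamma\le1/\tau$,
\begin{equation}\label{eq:source}
\frac1T\sum_{k=0}^{T-1}\|\nabla f_p(x^k)\|^2\le\frac{2\,(f_p(x^0)-f_p^*)}{\eta T}+\tau^2\,\ebar_T^2 .
\end{equation}
This is the least-squares case of Theorem~1 of~\cite{sans}, with simpler constants. It follows by summing Lemma~\ref{lem:convex}(iii) in the appendix. The first term vanishes with more iterations, and our subject is the second.

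\medskip\noindent
\textbf{Domain adaptation.} We model the outcome of pre-training as a known family $\Pcal$ of candidate priors. A \emph{method} is any measurable, possibly randomized, rule that maps $K$ target images and the measurement $y$ to an estimate $\xhat$. It may use $\Pcal$, $\sigma$, $\tau$, and unlimited computation. Fine-tuning followed by~\eqref{eq:iter} is one such method. Our upper bounds use the \emph{maximum likelihood prior} $q\in\Pcal$ for the $K$ images, with densities taken relative to the sum of the members of $\Pcal$.

\section{Theoretical Analysis}

We use two assumptions. Probabilities are over the training images, the measurement, and the randomness of the method.

\begin{assumption}\label{as:noise}
The noise $e\sim\Ncal(0,\sigma^2I)$ is independent of $x\sim p$.
\end{assumption}
\noindent
The measurement is thus exactly the kind of input for which $\D_p$ is optimal. The lower bounds do not come from a wrong noise level.

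\begin{assumption}\label{as:family}
The target $p$ belongs to a known family $\Pcal$ of at most $2^B$ compactly supported priors, where $B\ge1$ is an integer. The $K$ training images are noiseless independent draws from $p$, independent of $y$.
\end{assumption}
\noindent
This describes very successful pre-training, with only $B$ bits left to learn. Compact support bounds the posterior covariance, so $\nabla f_p$ is Lipschitz. Both terms of~\eqref{eq:obj} are bounded below, and the priors in our lower bounds have supports with nonempty interior. These priors therefore meet the smoothness, boundedness, and non-degeneracy conditions of~\cite{sans}.

\begin{theorem}\label{thm:main}
Fix $\tau>0$. There are $c,C,n_0>0$, depending only on $\tau$, such that the following holds under Assumptions~\ref{as:noise}--\ref{as:family} for all $n\ge n_0$, $B\ge1$, and $1\le\Delta\le\frac n{10}\log(1+\tau)$.
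\begin{enumerate}
\item[(a)] If $K\ge Ce^{-\Delta}K^\star$, then for every family $\Pcal$ there is a method such that, for every $p\in\Pcal$, with probability at least $0.9$,
\[f_p(\xhat)-f_p^*\le\tau\sigma^2\Delta.\]
\item[(b)] There is a family $\Pcal$ such that, if $K\le ce^{-\Delta}K^\star$, then for every method there is $p\in\Pcal$ for which, with probability at least $0.4$,
\[f_p(\xhat)-f_p^*>\tau\sigma^2\Delta\qquad\text{and}\qquad
\dist(\xhat,\arg\min f_p)^2\ge\frac{\tau^2}{18(1+\tau)}\,n\sigma^2 .\]
\end{enumerate}
\end{theorem}

The two parts match in $n$, $B$, and $\Delta$. In this range, the minimax objective gap is $\tau\sigma^2(\log(K^\star/K)+O(1))$, so it falls only logarithmically with the number of images. The method in part~(a) uses global minimization. The next result concerns PR-SANS itself.

\begin{theorem}\label{thm:prsans}
Fix $\tau>0$ and $0<\gamma\le1/\tau$. There are $C,n_0$, depending only on $\tau$ and $\gamma$, such that the following holds under Assumptions~\ref{as:noise}--\ref{as:family} for $n\ge n_0$. Run PR-SANS from $x^0=y$ with $\Dhat=\D_q$, where $q$ is the maximum likelihood prior.
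\begin{enumerate}
\item[(a)] If $K\ge CB$, then $\|\D_q(y)-\D_p(y)\|^2\le Cn\sigma^2B/K$ with probability at least $0.9$.
\item[(b)] If $K\ge CK^\star$, then $\sup_{k\ge0}\varepsilon_k^2\le Cn\sigma^2K^\star/K$ with probability at least $0.9$.
\end{enumerate}
\end{theorem}

Part~(b) replaces the unknown term in~\eqref{eq:source} by an explicit function of the number of images. It involves no Lipschitz constant or support diameter. Since~\eqref{eq:source} asks only for stationarity, one might hope that part~(b) holds with far fewer images. Our last result shows that exponentially many are necessary for every $\tau$.

\begin{theorem}\label{thm:stat}
Fix $\tau>0$ and let $\beta:=\tau+\frac1{1+\tau}>1$. There are $\kappa,n_0>0$, depending only on $\tau$, such that for $n\ge n_0$ there are two rotation-invariant densities $p^0,p^1$ on the ball of radius $\sigma\sqrt{\tau n}$ with the following properties. Let Assumptions~\ref{as:noise}--\ref{as:family} hold with $\Pcal=\{p^0,p^1\}$ and $K\le\beta^{n/2}$.
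\begin{enumerate}
\item[(a)] The MMSE denoiser of either prior has excess MSE at most $\sigma^2\beta^{-n/2}$ under the other.
\item[(b)] For every method there is $p\in\Pcal$ such that $\|\nabla f_p(\xhat)\|^2>\kappa n\sigma^2$ with probability at least $0.4$.
\item[(c)] Run PR-SANS with $0<\gamma\le1/\tau$ and with any denoiser and initial point computed from the data. There is $p\in\Pcal$ such that $\limsup_{T\to\infty}\ebar_T^2\ge\kappa n\sigma^2/(2\tau^2)$ with probability at least $0.4$.
\end{enumerate}
\end{theorem}

By part~(a), a denoiser pre-trained on either prior is already nearly optimal for the fine-tuning loss. Yet the error term of PR-SANS is of the same order as the total noise energy.

We do not determine the exact exponent for stationarity. For $B=1$, Theorems~\ref{thm:prsans} and~\ref{thm:stat} place the required number of images between $(\tau+\frac1{1+\tau})^{n/2}$ and $O((\tau+1)^{n/2}/\sqrt n)$. At $\tau=1$ the two bases are $3/2$ and $2$, and their ratio tends to one as $\tau\to\infty$.

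\section{Worst-Case Examples}

This section describes the two constructions informally. The proofs are in the appendix.

\subsection{Rare templates}
For Theorem~\ref{thm:main}(b), we take a flat prior and move a mass $w$ onto a set of template images. The templates are just dense enough that a typical $y$ has one within distance $\sigma\sqrt{n(1+\tau)}$. The denoiser at $y$ averages over images and barely notices them. The objective maximizes over images, which raises the influence of a template by a factor of order $(1+\tau)^{n/2}/\sqrt n$. The minimizer is therefore set by templates that appear only once in $1/w$ training images.

\subsection{Nested spheres}
The first example has an easy approximate stationary point at $y$. To remove all such points, Theorem~\ref{thm:stat} mixes uniform distributions on concentric spheres, with exponentially less weight on the inner ones. Almost all images lie near the outermost sphere. The weights are tuned so that, whenever one sphere has pulled the estimate inward, a slightly smaller sphere takes over and pulls it further. The gradient becomes small only where the innermost spheres determine the denoiser. The two priors differ only in whether those spheres are present.

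\section{Conclusion}
For matched Gaussian noise and $2^B$ candidate priors, minimizing the ideal PnP objective takes order $B(1+\tau)^{n/2}/\sqrt n$ images in the worst case, although order $B$ images suffice to denoise. Approximate stationarity also takes exponentially many. These results do not contradict the experiments of~\cite{sans}, which measure error against long-exposure images. They show that explaining few-shot success through convergence to the ideal solution requires further assumptions on the prior. The exact exponent for stationarity remains open.

\section{Appendix}

By rescaling, we take $\sigma=1$. Put $t:=1+\tau$ and $\Lambda:=t^{n/2}$. The letter $C$ denotes constants depending only on $\tau$. The dimension $n$ is large in terms of $\tau$, and also of $\gamma$ in the proof of Theorem~\ref{thm:prsans}. For a finite compactly supported measure $\mu$ of mass $|\mu|$, define
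\[W_\mu(x):=\mu_1(x)\,e^{-\|x-y\|^2/(2\tau)},\qquad \Phi_\mu(y):=\max_xW_\mu(x).\]
Then $f_p=-\tau\log W_p$. Change variables by $x=(y+\tau m)/t$. Completing the square gives $\|x-u\|^2+\|x-y\|^2/\tau=\|y-u\|^2/t+\tau\|m-u\|^2/t$, so
\begin{equation}\label{eq:harnack}
W_\mu(x)=\Lambda\int\varphi_t(y-u)\,e^{-\tau\|m-u\|^2/(2t)}\,d\mu(u)\le\Lambda\,\mu_t(y).
\end{equation}
The inequality is the Harnack inequality for the heat equation~\cite{liyau}.

For priors $p$ and $q$, let $\nu$ be the measure $(\sqrt{dp}-\sqrt{dq})^2$. The triangle inequality in $L^2$ gives
\begin{equation}\label{eq:triangle}
\Big|\sqrt{W_p(x)}-\sqrt{W_q(x)}\Big|\le\sqrt{W_\nu(x)}.
\end{equation}
Call $y$ \emph{flat} if $\|\nabla\log q_1(y)\|\le\sqrt n/(8t)$, and \emph{steep} otherwise. Put $L:=q_1(y)$ for flat $y$ and $L:=\sqrt n\,q_1(y)$ for steep $y$.

\subsection{Proof of Theorem~\ref{thm:main}}

The three supporting lemmas follow the proofs of the two parts.

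\begin{proof}[Proof of part (a)]
Let $q$ be the maximum likelihood prior. Since $e^{-\Delta}K^\star/B\ge t^{0.4n}/\sqrt n\to\infty$, Lemma~\ref{lem:event} applies. With $C_1$ from that lemma, put $\theta^2:=C_1K^\star/K$ and $\delta:=\theta\sqrt L$. Let $z:=y$ if $y$ is flat. Otherwise let $z:=y+\omega$, where $\omega$ is the unit vector along $\nabla q_1(y)$. The method returns a global minimizer $x_q$ of $f_q$ if $\sqrt{\Phi_q(y)}\ge2\delta$, and returns $z$ otherwise.

We work on the event of Lemma~\ref{lem:event} and first show that $W_p(z)\ge L/4$. Part~(ii) of the lemma and~\eqref{eq:triangle} give $1/4\le p_1(y)/q_1(y)\le9/4$, which settles the flat case. In the steep case, part~(iii) gives
\[\langle\nabla p_1(y),\omega\rangle\ge\frac{\sqrt n}{16t}\,q_1(y)\ge\frac{\sqrt n}{36t}\,p_1(y).\]
By Lemma~\ref{lem:convex}(i), $W_p(z)\ge p_1(y)\exp\big(\frac{\sqrt n}{36t}-\frac12-\frac1{2\tau}\big)\ge L/4$ for large $n$.

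Hence $S:=\sqrt{\Phi_p(y)}\ge\sqrt L/2$. By Lemma~\ref{lem:event}(i) and~\eqref{eq:triangle}, the functions $\sqrt{W_p}$ and $\sqrt{W_q}$ differ by at most $\delta$ everywhere. If $x_q$ is returned, then $\sqrt{W_p(x_q)}\ge\delta$ and $S\le\sqrt{W_p(x_q)}+2\delta$. Thus $\sqrt{W_p(x_q)}\ge S/3$ and
\[\frac{S}{\sqrt{W_p(x_q)}}\le1+\frac{6\delta}{S}\le1+12\theta.\]
If $z$ is returned, then $S\le3\delta$ and $S/\sqrt{W_p(z)}\le6\theta$. In both cases, $f_p(\xhat)-f_p^*\le2\tau\log(1+12\theta)$. Since $\Delta\ge1$, this is at most $\tau\Delta$ when $\theta\le e^{\Delta/2}/36$, that is, when $K\ge36^2C_1e^{-\Delta}K^\star$.
\end{proof}

\begin{proof}[Proof of part (b)]
\emph{Two sets of templates.} Let $r:=\sqrt{nt}$ and $d:=\sqrt{0.9}\,r$, and let $v$ be the volume of a ball of radius $r$. Let $U$ be uniform on a cube $Q$ of volume $V$. Choose $Q$ so that $N:=10V/v$ is an integer, and so large that, for $y\sim U_1$, the ball of radius $r$ around $y$ lies in $Q$ with probability at least $0.999$.

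Draw two sets $\Ccal_0,\Ccal_1$ of $N$ independent points from $U$. Delete from $\Ccal_1$ every point within distance $d$ of $\Ccal_0$. A fixed ball of radius $r$ in $Q$ misses each original set with probability at most $e^{-10}$. Given the original $\Ccal_1$, its first point in the ball is deleted with probability at most $10\cdot0.9^{n/2}$. By averaging, we can fix two sets at distance at least $d$ from each other, each of size at most $N$, such that both have a point within distance $r$ of $y\sim U_1$ with probability at least $0.99$.

For $i\in\{0,1\}$, let $\mu^i$ be uniform on $\Ccal_i$ and define
\[p^i:=(1-w)U+w\mu^i,\qquad w:=60\,e^\Delta\sqrt n/\Lambda.\]
Note that $w\to0$ uniformly in $\Delta$. Call $y$ \emph{good} if both sets have a point within distance $r$ of $y$ and $\mu^0_t(y)+\mu^1_t(y)\le200/V$. Since $U_1\le1/V$, Markov's inequality shows that $y\sim U_1$ is good with probability at least $0.98$.

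Let $y$ be good. Taking $m$ in~\eqref{eq:harnack} to be a template within distance $r$, and using Stirling's formula, gives
\begin{equation}\label{eq:peak}
V\Phi_{p^i}(y)\ge\frac{Vw\Lambda}{N}(2\pi et)^{-n/2}
=\frac{w\Lambda}{10}\,\frac{(n/2e)^{n/2}}{\Gamma(n/2+1)}\ge\frac{w\Lambda}{20\sqrt n}=3e^\Delta.
\end{equation}
For every $x=(y+\tau m)/t$, the same identity gives
\begin{equation}\label{eq:offpeak}
VW_{p^i}(x)\le1+12000\sqrt n\,e^\Delta\exp\Big(-\frac{\tau}{2t}\dist(m,\Ccal_i)^2\Big).
\end{equation}
If $\dist(m,\Ccal_i)\ge d/2$, the last exponential is at most $e^{-0.1125\tau n}$. Since $\Delta\le0.1\tau n$, the right side is then at most $3/2$ for large $n$. If $\dist(m,\Ccal_i)\ge d/4$, it is at most $1+e^\Delta$.

\emph{The family.} Take $B$ translates of $Q$. For $b\in\{0,1\}^B$, let $p^{(b)}$ choose an index $j$ uniformly and then draw from the translate of $p^{b_j}$ on the $j$th cube. By~\eqref{eq:harnack}, we can place the cubes so far apart that, whenever $y$ is within distance $r$ of one cube, the others contribute at most $1/(2BV)$ to $W_{p^{(b)}}(x)$ for every $x$.

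Suppose that $y$ is good for cube $j$, and use the coordinates of that cube. The maximum of $BVW_{p^{(b)}}$ is at least $3e^\Delta$ by~\eqref{eq:peak}. Since $3/2+e^\Delta<3e^\Delta$, every maximizer has $\dist(m,\Ccal_{b_j})<d/4$. Write $\xhat=(y+\tau\widehat m)/t$. If
\begin{equation}\label{eq:wrong}
\dist(\widehat m,\Ccal_{b_j})\ge d/2,
\end{equation}
then $BVW_{p^{(b)}}(\xhat)\le2$, so the objective gap exceeds $\tau\Delta$. Moreover, the squared distance from $\xhat$ to every minimizer of the objective is at least $(\tau d/(4t))^2\ge\tau^2n/(18t)$.

\emph{Testing.} Draw $b$ uniformly, and let $j$ be the cube of the test image. Consider the event that neither the test image nor any training image is drawn from the template component of cube $j$. With $c=10^{-4}$, its probability is at least $1-w-Kw/B\ge0.99$. Conditionally on this event, $y$ is good with probability at least $0.98$, and $b_j$ is uniform and independent of $j$ and all the data. The separation of $\Ccal_0$ and $\Ccal_1$ forces~\eqref{eq:wrong} for at least one value of $b_j$. So~\eqref{eq:wrong} holds with $y$ good with probability at least $0.99\cdot0.98/2>0.4$. The same is then true for some fixed $b$.
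\end{proof}

\begin{lemma}\label{lem:event}
There are $C_0,C_1$, depending only on $\tau$, such that the following holds under Assumptions~\ref{as:noise}--\ref{as:family}. If $n\ge16t^2$, $K\ge C_0B$, and $q$ is the maximum likelihood prior, then with probability at least $0.9$,
\begin{enumerate}
\item[(i)] $\Phi_\nu(y)\le C_1(K^\star/K)L$;
\item[(ii)] $\nu_1(y)\le C_1(B/K)\,q_1(y)\le q_1(y)/4$;
\item[(iii)] $\|\nabla p_1(y)-\nabla q_1(y)\|\le\sqrt n\,q_1(y)/(16t)$;
\item[(iv)] $p_{2+\tau}(y)+q_{2+\tau}(y)\le200\,q_1(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We start with the standard Hellinger bound for maximum likelihood. For a fixed candidate $q$, apply Markov's inequality to the square root of the likelihood ratio. Its likelihood is at least that of $p$ with probability at most $(1-|\nu|/2)^K$. By a union bound, the maximum likelihood prior satisfies $|\nu|\le12B/K$ except with probability $2^Be^{-6B}<0.01$.

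Fix such a training set. By Cauchy--Schwarz, $\int|dp-dq|\le2\sqrt{|\nu|}$. For large $C_0$, we may therefore replace $y\sim p_1$ by $y\sim q_1$ at a cost of $0.01$ in probability. For any integrable $\psi\ge0$, Markov's inequality gives $\psi(y)\le100\,q_1(y)\int\psi$ with probability at least $0.99$. Apply this to
\[\nu_t,\qquad \nu_1,\qquad \|\nabla p_1-\nabla q_1\|,\qquad p_{2+\tau}+q_{2+\tau}.\]
Their integrals are at most $|\nu|$, $|\nu|$, $2\sqrt{n|\nu|}$, and $2$, where we used $\int\|\nabla\varphi_1\|\le\sqrt n$. Choose $C_1$ and then $C_0$ large. Together with~\eqref{eq:harnack}, these bounds give (i) for steep $y$, and (ii)--(iv). Lemma~\ref{lem:weak} gives (i) for flat $y$, except with probability $0.01$; the case $\nu=0$ is trivial. The failure probabilities sum to at most $0.07$.
\end{proof}

The next lemma improves the combination of~\eqref{eq:harnack} and Markov's inequality by a factor $\sqrt n$. The gain has the same origin as the Bahadur--Rao prefactor~\cite{bahadur}. Log-semiconvexity was used to improve Markov's inequality in a different setting by Eldan and Lee~\cite{eldan}.

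\begin{lemma}\label{lem:weak}
Let $n\ge16t^2$ and $\lambda>0$. Let $q$ be any prior and $\nu$ any finite nonzero measure, both compactly supported. The set $E$ of flat $y$ with $\Phi_\nu(y)\ge\lambda q_1(y)$ satisfies
\[\int_Eq_1(y)\,dy\le\frac{C\Lambda|\nu|}{\lambda\sqrt n}.\]
\end{lemma}

\begin{proof}
Let $m(y)$ be a measurable choice of maximizer in~\eqref{eq:harnack} for $\nu$, such as the lexicographically smallest. Put $\ell:=\log(\Phi_\nu/(\lambda q_1))$, which is nonnegative on $E$. Since $q_1=\Phi_\nu e^{-\ell}/\lambda$, we have
\[\int_Eq_1=\frac\Lambda\lambda\int J(u)\,d\nu(u),\qquad
J(u):=\int_E\varphi_t(y-u)\,e^{-\tau\|m(y)-u\|^2/(2t)}\,e^{-\ell(y)}\,dy.\]
It suffices to prove $J(u)\le C/\sqrt n$ for each $u$. The points with $\|m(y)-u\|>\sqrt n/8$ contribute at most $e^{-\tau n/(128t)}$. Those with $\|y-u\|<\sqrt n/2$ contribute at most $\Pr(\chi_n^2\le n/4)\le4/n$. Let $E_u$ be the rest of $E$.

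Fix a unit vector $\omega$ and an integer $j\ge0$, and let $I:=\{r\in[j,j+1):u+r\omega\in E_u\}$. Take $r_1<r_2$ in $I$ and put $y_i:=u+r_i\omega$. Lemma~\ref{lem:convex}(ii) at $y_2$ gives
\[\log\frac{\Phi_\nu(y_1)}{\Phi_\nu(y_2)}\ge\frac{r_2-r_1}{2t}\big(r_1+r_2-2\langle\omega,m(y_2)-u\rangle\big)\ge(r_2-r_1)\frac{3\sqrt n}{8t}.\]
Since $y_1$ is flat and $r_2-r_1\le1$, Lemma~\ref{lem:convex}(i) gives
\[\log\frac{q_1(y_2)}{q_1(y_1)}\ge-(r_2-r_1)\Big(\frac{\sqrt n}{8t}+\frac12\Big)\ge-(r_2-r_1)\frac{2\sqrt n}{8t}.\]
Adding these and using $\ell(y_2)\ge0$ yields $\ell(y_1)\ge(r_2-r_1)\sqrt n/(8t)$. Taking the supremum over $r_2\in I$, we obtain
\[\int_Ie^{-\ell(u+r\omega)}\,dr\le\frac{8t}{\sqrt n}.\]
The density of the norm of an $\Ncal(0,tI)$ vector is unimodal and, by Stirling's formula, bounded by an absolute constant. Its suprema over the intervals $[j,j+1)$ therefore have a sum bounded by an absolute constant. Integration in polar coordinates around $u$ shows that $E_u$ contributes at most $C/\sqrt n$.
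\end{proof}

\begin{lemma}\label{lem:convex}
Let $\mu$ be a finite nonzero compactly supported measure.
\begin{enumerate}
\item[(i)] $\log\mu_1(x+v)\ge\log\mu_1(x)+\langle\nabla\log\mu_1(x),v\rangle-\|v\|^2/2$ for all $x,v$.
\item[(ii)] If $m$ maximizes the integral in~\eqref{eq:harnack} at $y$, then for all $y'$,
\[\log\Phi_\mu(y')-\log\Phi_\mu(y)\ge\big(\|y-m\|^2-\|y'-m\|^2\big)/(2t).\]
\item[(iii)] For $0<\gamma\le1/\tau$, the iterates~\eqref{eq:iter} satisfy
$f_p(x^{k+1})\le f_p(x^k)-\frac\eta2\|\nabla f_p(x^k)\|^2+\frac\eta2\tau^2\varepsilon_k^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\pi$ be the probability measure proportional to $\varphi_1(x-u)\,d\mu(u)$. Apply Jensen's inequality to $\mu_1(x+v)/\mu_1(x)=\E_\pi e^{\langle u-x,v\rangle-\|v\|^2/2}$.

(ii) Let $\pi$ be the probability measure proportional to $\varphi_t(y-u)e^{-\tau\|m-u\|^2/(2t)}d\mu(u)$. The first-order condition for $m$ is $\E_\pi u=m$. Using the same $m$ at $y'$ gives
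\[\Phi_\mu(y')\ge\Phi_\mu(y)\,\E_\pi e^{(\|y-u\|^2-\|y'-u\|^2)/(2t)}.\]
The exponent is affine in $u$, so Jensen's inequality gives the claim.

(iii) By (i), $f_p(x+v)\le f_p(x)+\langle\nabla f_p(x),v\rangle+t\|v\|^2/2$. Write~\eqref{eq:iter} as $x^{k+1}=x^k-\eta g$, where $\|g-\nabla f_p(x^k)\|=\tau\varepsilon_k$. Since $\eta t\le1$, the change in $f_p$ is at most
\[-\eta\langle\nabla f_p(x^k),g\rangle+\tfrac\eta2\|g\|^2=-\tfrac\eta2\|\nabla f_p(x^k)\|^2+\tfrac\eta2\tau^2\varepsilon_k^2.\qedhere\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:prsans}}

\begin{proof}
We work on the event of Lemma~\ref{lem:event}. Apply Lemma~\ref{lem:convex}(iii) to $f_q$, for which the denoiser is exact. Since $\nabla f_q(y)=-\tau\nabla\log q_1(y)$, we have, for $k\ge1$ and large $n$,
\[W_q(x^k)\ge q_1(y)\exp\big(\eta\tau\|\nabla\log q_1(y)\|^2/2\big)\ge L.\]
Put $\rho_k:=W_\nu(x^k)/W_q(x^k)$. Lemma~\ref{lem:event} gives $\rho_0\le C_1B/K$, and $\rho_k\le C_1K^\star/K$ for $k\ge1$. As $B\le K^\star$ for large $n$, both parts follow once we show that $\varepsilon_k^2\le Cn\rho_k$ whenever $\rho_k\le1/4$.

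Fix such a $k$ and write $x=x^k$. By~\eqref{eq:triangle}, $W_p(x)\ge W_q(x)/4\ge q_1(y)/4$. For $\mu\in\{p,q\}$, let $\pi_\mu$ be the posterior proportional to $\varphi_1(x-u)\,d\mu(u)$. Its mean is $\D_\mu(x)$. The functions $\sqrt{d\pi_p}$ and $\sqrt{d\pi_q}$ are the normalizations of two $L^2$ vectors $a,b$ with $\|a-b\|^2/\|b\|^2=\rho_k$. Since $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|b\|$, their squared distance is at most $4\rho_k$. By Cauchy--Schwarz,
\[\varepsilon_k^2=\Big\|\int(u-x)\,(d\pi_p-d\pi_q)\Big\|^2\le8\rho_k\int\|u-x\|^2\,(d\pi_p+d\pi_q).\]
Finally, $\|u-x\|^2/2+\|x-y\|^2/\tau\ge\|u-y\|^2/(2+\tau)$ and Lemma~\ref{lem:event}(iv) give
\[\int e^{\|u-x\|^2/4}\,d\pi_\mu\le\frac{(2+\tau)^{n/2}\mu_{2+\tau}(y)}{W_\mu(x)}\le800\,(2+\tau)^{n/2}.\]
By Jensen's inequality, both second moments are at most $Cn$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stat}}

\begin{proof}
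\emph{Step 1: one sphere.} Let $\xi$ be uniform on the unit sphere, and put $R_0:=\sqrt\tau$. The coordinate $\xi_1$ has density proportional to $(1-\alpha^2)^{(n-3)/2}$ on $(-1,1)$. For $r\ge0$, Laplace's method gives
\[\frac1n\log\E\,e^{nrR\xi_1-nR^2/2}\longrightarrow
\psi_R(r):=\max_{0\le\alpha<1}\Big\{rR\alpha+\tfrac12\log(1-\alpha^2)\Big\}-\frac{R^2}2.\]
The convergence is uniform in $R\in[0,R_0]$, because the left sides have a common Lipschitz constant in $R$. The maximizer is $\alpha(rR)$, where $\alpha(\cdot)$ is the inverse of $\alpha\mapsto\alpha/(1-\alpha^2)$. This inverse is increasing and concave, with $\alpha(0)=0$. We have $\psi_R'(r)=R\alpha(rR)$ and $\partial_R\psi_R(r)=r\alpha(rR)-R$.

For a parameter $s\in[\sqrt t,\sqrt{1+2\tau}]$, define
\[F_R(r):=\frac{tr^2/2-sr}{\tau}-\psi_R(r),\qquad G(R):=\min_{r\ge0}F_R(r),\qquad a(R):=G(R_0)-G(R).\]
The function $\tau F_R'(r)=tr-s-\tau R\alpha(rR)$ is convex, negative at $0$, and tends to infinity. It therefore changes sign exactly once, at the unique minimizer $r(R)\le(s+\tau R_0)/t$. The map $R\mapsto r(R)$ is continuous and increasing, with $r(0)=s/t$. Also, $a(R)$ is jointly continuous in $(s,R)$.

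We claim that $a$ is strictly decreasing. At $\bar r:=\sqrt{1+R^2}$, we have $\alpha(\bar rR)=R/\bar r$. Hence
\[\tau F_R'(\bar r)=\bar r+\tau/\bar r-s>\sqrt{1+2\tau}-s\ge0,\]
so $r(R)<\bar r$. For $R>0$, the envelope theorem now gives
\[G'(R)=R-r(R)\,\alpha(r(R)R)>R-\bar r\,\alpha(\bar rR)=0.\]

\emph{Step 2: the exponent.} Take $s=\sqrt t$ for the moment. Minimizing over $r$ before $\alpha$ gives
\[2a(0)=\min_{0\le\alpha<1}\Big\{\tau-\log(1-\alpha^2)-2\alpha\sqrt{\tau/t}-\tau^2\alpha^2/t\Big\}.\]
For $\lambda>\tau^2/t$, use $-\log z\ge\log\lambda+1-\lambda z$ and minimize the resulting quadratic over $\alpha\in\R$. This yields
\[2a(0)\ge\log\lambda+t-\lambda-\frac{\tau}{\lambda t-\tau^2}.\]
Since $\beta t-\tau^2=t$, the right side equals $\log\beta$ at $\lambda=\beta$. Its derivative there is $1/\beta-1/t>0$. Thus $2a(0)>\log\beta$. By continuity, we can fix $s\in(\sqrt t,\sqrt{1+2\tau})$ and $R_1\in(0,R_0)$, depending only on $\tau$, such that $2a(R_1)>\log\beta$.

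\emph{Step 3: the priors.} Let $p^0$ be the law of $\sqrt nR\xi$, where $R$ is independent of $\xi$ and has density proportional to $e^{-na(R)}$ on $[0,R_0]$. Let $p^1$ be this law conditioned on $R\ge R_1$. Their total variation distance is
\begin{equation}\label{eq:tv}
w:=\Pr(R<R_1)=e^{-na(R_1)+o(n)}=o\big(\beta^{-n/2}/n\big).
\end{equation}
Both denoisers take values in the ball of radius $\sqrt{\tau n}$. The MSE of each therefore changes by at most $4\tau nw$ when the prior is switched. So each excess MSE is at most $8\tau nw$, which proves~(a).

Under both priors, $R\to R_0$ in probability. Hence, with probability $1-o(1)$,
\begin{equation}\label{eq:shell}
\|y\|=(\sqrt t+o(1))\sqrt n,
\end{equation}
where the $o(1)$ term is bounded by a deterministic sequence tending to zero.

\emph{Step 4: the denoisers.} For $\|x\|=r\sqrt n$ and $i\in\{0,1\}$, define
\[A_{i,n}(r):=\frac1n\log\int e^{\langle x,u\rangle-\|u\|^2/2}\,dp^i(u).\]
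This function is convex, with $0\le A_{i,n}'\le R_0$. We have $\D_{p^i}(0)=0$, and $\D_{p^i}(x)=\sqrt n\,A_{i,n}'(r)\,x/\|x\|$ for $x\ne0$. By Laplace's method, $A_{i,n}$ converges pointwise to $A_i:=\max_R(\psi_R-a(R))$. The maximum is over $[0,R_0]$ for $i=0$ and over $[R_1,R_0]$ for $i=1$.

Consider
\[F(r):=\frac{tr^2/2-sr}\tau-A_0(r)=\min_{0\le R\le R_0}\big(F_R(r)+a(R)\big).\]
Every function $F_R+a(R)$ has the same minimum value $G(R_0)$, and the minimizers $r(R)$ fill the interval $[s/t,r(R_0)]$. So $F$ is constant on this interval. To its right, every $F_R$ is increasing. Thus $F$ is nondecreasing on $[s/t,\infty)$, and the right derivative of $\tau A_0$ is at most $tr-s$ there. By convexity, it is at most $0$ on $[0,s/t]$.

Convexity also shows that $\limsup_nA_{0,n}'(r)$ is at most the right derivative of $A_0$ at $r$. The functions $A_{0,n}'$ are monotone and bounded by $R_0$, so applying this on finite grids gives
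\begin{equation}\label{eq:d0}
\tau A_{0,n}'(r)\le\max\{tr-s,0\}+o(1)\quad\text{uniformly in }r\ge0.
\end{equation}

For $p^1$, put $r_0:=1/(2\sqrt t)$ and $\zeta:=(\psi_{R_1}(r_0)-\psi_{R_1}(0))/r_0>0$. Since $\psi_R(r_0)-\psi_R(0)$ increases with $R$, we have $A_1(r_0)-A_1(0)\ge\zeta r_0$. By convexity,
\begin{equation}\label{eq:d1}
A_{1,n}'(r)\ge\zeta-o(1)\quad\text{uniformly in }r\ge r_0.
\end{equation}

\emph{Step 5: no common approximate stationary point.} Let $\kappa_0:=\min\{1/4,(s-\sqrt t)/2,\tau\zeta/3\}$ and $\kappa:=\kappa_0^2$. We claim that, under~\eqref{eq:shell} and for large $n$,
\begin{equation}\label{eq:disjoint}
\max_{i\in\{0,1\}}\|\nabla f_{p^i}(x)\|^2>\kappa n\quad\text{for every }x\in\R^n.
\end{equation}
Recall that $\nabla f_{p^i}(x)=tx-y-\tau\D_{p^i}(x)$. Suppose $\|\nabla f_{p^0}(x)\|\le\kappa_0\sqrt n$, and write $\|x\|=r\sqrt n$. Then $tr-\tau A_{0,n}'(r)\le\sqrt t+\kappa_0+o(1)$. If $tr\ge s$, this contradicts~\eqref{eq:d0}. So $tr<s$, and~\eqref{eq:d0} gives $\|\D_{p^0}(x)\|=o(\sqrt n)$. It follows that $\|tx-y\|\le(\kappa_0+o(1))\sqrt n$, and in particular $r\ge r_0$. By~\eqref{eq:d1},
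\[\|\nabla f_{p^1}(x)\|\ge\tau\|\D_{p^1}(x)\|-\|tx-y\|\ge(2\kappa_0-o(1))\sqrt n.\]
All error terms are uniform in $x$, so~\eqref{eq:disjoint} holds.

\emph{Step 6: testing.} By~\eqref{eq:tv} and $K\le\beta^{n/2}$, we can couple the two experiments so that the training images, the measurement, and the randomness of the method coincide with probability at least $1-(K+1)w=1-o(1)$. When they coincide and~\eqref{eq:shell} holds, the common output satisfies the inequality in~(b) for at least one prior, by~\eqref{eq:disjoint}. The two probabilities in~(b) thus sum to at least $1-o(1)$, and one of them is at least $0.4$.

On the same event, the two runs of PR-SANS have the same iterates. By~\eqref{eq:disjoint},
\[\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\|\nabla f_{p^i}(x^k)\|^2\ge\frac{\kappa n}2\]
for at least one $i$. For that prior,~\eqref{eq:source} gives $\limsup_T\ebar_T^2\ge\kappa n/(2\tau^2)$. Again the two probabilities sum to at least $1-o(1)$, which proves~(c).
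\end{proof}

\end{document}
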